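# Quasi-polynomial approximation schemes for weighted stable matching in odd-minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a stable matching of minimum or maximum weight in a non-bipartite graph is NP-hard. Farczadi and Guričanová solved the problem when the graph can be made bipartite without changing its stable matchings. They also gave a 2-approximation for the minimum when every agent has at most two stable partners. We show that both the minimum and the maximum can be approximated within $1\pm\varepsilon$ in quasi-polynomial time whenever the graph excludes a fixed odd minor, for arbitrary strict preferences and arbitrary nonnegative weights. This includes planar graphs, on which the problem is NP-hard. Unless NP has quasi-polynomial algorithms, the class of all graphs is the only odd-minor-closed class without such schemes. The minimization result is polyhedral: a linear program of quasi-polynomial size has integrality gap at most $1+\varepsilon$ whenever some subgraph with the same stable matchings excludes the odd minor.

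## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ agents in which every agent $v$ ranks its neighbours by a strict order $\prec_v$. We write $u\prec_v u'$ if $v$ prefers $u$ to $u'$. A matching is *stable* if no edge outside it joins two agents each of whom is unmatched or prefers the other to its partner. Given rational edge weights $w\ge0$, the *weighted stable matching problem* (wSMP) asks for a stable matching of minimum or of maximum weight. We denote the convex hull of the incidence vectors of stable matchings by $SM(G,\prec)$.

For bipartite $G$ a stable matching always exists [15], and a compact linear description of $SM(G,\prec)$ solves wSMP [26, 30]. For general $G$ existence can be tested in polynomial time [19], and we assume throughout that a stable matching exists. Optimization, however, is NP-hard [13].

Farczadi and Guričanová [12] call an instance *bipartite reducible* if some bipartite subgraph has the same stable matchings. They compute a subgraph $H$ that preserves the stable matchings and is bipartite exactly for these instances, which solves wSMP on them. They also approximate the minimum within a factor 2 when each agent has at most two stable partners. This leaves the question of how far from bipartite one can go and still optimize, or nearly optimize, an arbitrary weight function.

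### 1.1 Our contribution and results

An *odd minor* of $G$ is obtained by taking a subgraph and contracting all edges of a cut of that subgraph. A graph is bipartite if and only if it has no odd $K_3$ minor. Planar graphs have no odd $K_5$ minor. Every proper minor-closed class excludes some odd $K_t$, and so do the graphs that become bipartite after deleting a bounded number of vertices. Below, $t\ge3$ and $0<\varepsilon\le1$, and running times omit a factor polynomial in the input length.

**Result 1.** *Suppose $G$ has no odd $K_t$ minor. For any nonnegative weights one can find, deterministically and in time $n^{(t\log n/\varepsilon)^{O(1)}}$, a stable matching of weight at most $1+\varepsilon$ times the minimum, and one of weight at least $1-\varepsilon$ times the maximum.*

The number of stable partners is unrestricted. The algorithms can be run on any given subgraph with the same stable matchings, so it is enough that the graph $H$ of [12] excludes the odd minor.

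Our polyhedral result does not require the subgraph to be known. Call an instance *$t$-reducible* if some subgraph with no odd $K_t$ minor has the same stable matchings. Thus 3-reducible means bipartite reducible.

**Result 2.** *From $(G,\prec)$, $t$ and $\varepsilon$ one can construct a linear system of size $n^{(t\log n/\varepsilon)^{O(1)}}$ whose projection $Q\subseteq\mathbb R^E$ contains $SM(G,\prec)$. If the instance is $t$-reducible, then for every $x\in Q$ there is a random stable matching $M$ with $\Pr[e\in M]\le(1+\varepsilon)x_e$ for all $e\in E$.*

Among odd-minor-closed classes, the hypothesis of Result 1 cannot be weakened.

**Result 3.** *Assume that some problem in NP has no quasi-polynomial algorithm, and let $\mathcal G$ be a class of graphs closed under odd minors. Each of the two versions of wSMP has a quasi-polynomial time approximation scheme on $\mathcal G$ if and only if $\mathcal G$ is not the class of all graphs.*

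We do not obtain polynomial running time. Whether it is possible remains open, even for planar graphs.

The main obstacle is that stability constraints propagate. Changing one partner can force changes arbitrarily far away, so one cannot discard a light layer of the graph and repair the matching locally. We use instead the fact that preference lists are linear orders. If two chains of implications pass through the same agent, then one can be continued along the other. Many crossing chains therefore create many correlated pairs of variables. We remove correlation by conditioning on the partners of a few agents. What remains has either a cheap separator or a central part that is bipartite apart from a few agents.

### 1.2 Related work

Gusfield [18] and Feder [13] described stable matchings by 2-SAT formulas. Chen et al. [9] showed that the standard relaxation is integral exactly when the first phase of Irving's algorithm leaves a bipartite graph. Cheng and Rosenbaum [10] solve wSMP in time $2^{O(k)}n^{O(1)}$, where $k$ measures the distance of the rotation structure from that of a bipartite instance. A factor 2 for the minimum is known for egalitarian weights [13], for U-shaped weights [29], and for two stable partners [12]. We know of no earlier approximation scheme for arbitrary weights on planar graphs.

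Baker's method [5] has been extended to odd-minor-free graphs for problems such as vertex cover [11, 28]. Magen and Moharrami [23] analysed the Sherali–Adams hierarchy [27] for independent set on minor-free graphs. Our conditioning step follows the idea of global correlation rounding [6, 25]. It needs a different potential, because our error must be small relative to the optimum rather than to the sum of all weights.

Our separator theorem adapts the random routing arguments of [7, 21, 24], in the form given by Korhonen and Lokshtanov [20]. We combine them with a sampling idea of Feige and Mahdian [14] and a theorem of Geelen et al. [17].

The maximization scheme recurses on cheap separators, as in [2], and finds them by multiplicative weight updates. The closest result is that of Bonnet and Chang [8]: a quasi-polynomial approximation scheme for maximum weight independent set in hereditary classes with separators strongly sublinear in the number of edges. The conflict graphs arising here can contain bipartite expanders, so their theorem does not apply directly.

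## 2 Preliminaries

A *$K_s$ model* consists of $s$ disjoint, connected, pairwise adjacent vertex sets. We use the following theorem.

**Theorem 1 (Geelen, Gerards, Reed, Seymour, Vetta [17]).** *For every $t\ge3$ there is an integer $s_0>8t$ with $s_0=O(t\sqrt{\log t})$ such that the following holds. If $G$ has no odd $K_t$ minor and $B_1,\dots,B_{s_0}$ is a $K_{s_0}$ model in $G$, then there are a set $X$ of fewer than $8t$ vertices and a bipartite block of $G-X$ that meets every $B_i$ disjoint from $X$.*

The proofs of the lemmas in this section are in the Appendix.

### 2.1 Threshold systems

Our recursions need a setting slightly more general than stable matchings.

**Definition 1 (Threshold system).** A *threshold system* $\Sigma$ on $G$ gives each agent $v$ a nonempty, finite, linearly ordered domain $D_v$. A *literal* $a$ of $v$ is a nonempty proper prefix or suffix of $D_v$, and its negation $\bar a$ is its complement. An assignment $\sigma$ makes $a$ true if $\sigma(v)\in a$. The system has clauses $a\vee b$ of two kinds:

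- $a$ and $b$ belong to the same agent, possibly with $a=b$;
- $a$ and $b$ belong to adjacent agents, and are both prefixes or both suffixes.

A *solution* is an assignment satisfying every clause.

An *option* is a pair $(v,i)$ with $i\in D_v$. It is *interior* if $i$ is neither first nor last in $D_v$. Options carry nonnegative weights. We identify an assignment with the set of options it uses, so its weight is $w(\sigma)$. Throughout, $N\ge\max\{t,16\}$ is a fixed upper bound on the number of options.

Clauses of the first kind can fix the value of an agent. They can also forbid any option of an agent that has at least two. If all neighbours of a set $C$ outside $C$ have been given values, substituting these values yields the *induced system* on $G[C]$.

**Lemma 1.** *From $(G,\prec)$ one can compute in polynomial time a threshold system $\Sigma(G)$, on a subgraph of $G$, whose solutions are the stable matchings. The domain of an agent is its set of stable partners. If $K\subseteq G$ has the same stable matchings, then $\Sigma(K)$ has the same domains and a subset of the clauses.*

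Giving the option $(v,u)$ the weight $w(uv)/2$ preserves the weights of matchings.

The *implication digraph* has the literals as vertices. It has arcs $\bar a\to b$ and $\bar b\to a$ for each clause $a\vee b$, and an arc $a\to b$ whenever $a\subset b$ are literals of one agent. Reversing a path and negating its literals gives another path, its *mirror*.

A set $A$ of literals is an *autarky* if no arc leaves it and it contains no literal together with its negation. Let $I_v$ be the set of values in $D_v$ that satisfy all literals of $v$ in $A$. To *clamp* an assignment $\sigma$ by $A$ is to move each $\sigma(v)$ to the nearest element of $I_v$.

**Lemma 2.** *Let $A$ be an autarky. Each $I_v$ is a nonempty interval. Clamping makes all literals of $A$ true. If $a$ is a literal of $v$ with $a,\bar a\notin A$, then both $a$ and $\bar a$ meet $I_v$, and clamping preserves the truth value of $a$. Every clause that is true before clamping is true afterwards.*

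The *restricted system* $\Sigma^A$ has domains $I_v$ and keeps the clauses with no literal in $A$. Such a clause contains no negation of a member of $A$ either. The solutions of $\Sigma^A$ are solutions of $\Sigma$.

**Lemma 3.** *A system has a solution unless, for some literal $a$, there are implication paths from $a$ to $\bar a$ and from $\bar a$ to $a$. In a solvable system, the literals of a set $S$ are all true in some solution if and only if there is no implication path from $a$ to $\bar b$ with $a,b\in S$. Such solutions can be found in polynomial time.*

### 2.2 The relaxation

**Definition 2 (Pseudo-distribution).** A *pseudo-distribution $y$ of level $r$* gives, for each set $S$ of at most $r$ agents, a distribution on the assignments to $S$ that satisfy all clauses within $S$. These distributions must agree on common subsets.

Pseudo-distributions form the Sherali–Adams relaxation, a polytope with a description of size $N^{O(r)}$. We write $x_e$ for the probability of an option $e$ and $p(a)$ for that of a literal $a$. The weight of $y$ is $w\cdot x$.

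Conditioning on an option of positive probability gives a pseudo-distribution of level $r-1$. By Lemma 2, clamping all local assignments by an autarky $A$ gives one of level $r$, both for $\Sigma$ and for $\Sigma^A$.

Given $y$, assign length 0 to all implication arcs. For literals $b\subset a$ of one agent, add an arc $a\to b$ of length $p(a)-p(b)$. Let $d$ be the distance in this *extended digraph*. Mirrors preserve length, so $d(a,b)=d(\bar b,\bar a)$.

**Lemma 4.** *If $y$ has level at least 3, then $\Pr[a\wedge\bar b]\le d(a,b)$ for all literals $a,b$. In particular, $p$ does not decrease along implication arcs, and the system has a solution.*

Let $Q_v(\omega)$ be the first $i\in D_v$ with $\Pr[\sigma(v)\le i]\ge\omega$. For $\omega$ uniform in $(0,1)$, it has the law of $\sigma(v)$. The next lemma is the rounding of Teo and Sethuraman [29].

**Lemma 5.** *Suppose $y$ has level at least 2 and $G[U]$ is bipartite. One can compute a random assignment to $U$, with at most $N$ outcomes, that has the marginals of $y$ and satisfies all clauses within $U$. In particular, systems on bipartite graphs can be optimized exactly in polynomial time.*

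## 3 Finding separators

We begin with the exchange property of crossing paths.

**Lemma 6.** *Let $P$ be a path from $a$ to $b$ and $P'$ a path from $a'$ to $b'$ in the extended digraph. Suppose some agent has a literal on each. Then there is a walk from $\{a,\bar b\}$ to $\{\bar a',b'\}$ whose length is at most the sum of the lengths of $P$ and $P'$. If $P$ and $P'$ use only implication arcs, so does this walk.*

*Proof.* Replacing a path by its mirror does not change the statement. We may therefore assume that the two literals of the common agent, $c$ on $P$ and $c'$ on $P'$, are both prefixes. If $c\subseteq c'$, follow $P$ from $a$ to $c$, step to $c'$, and follow $P'$ to $b'$. Otherwise $c'\subset c$, and we obtain in the same way a walk from $a'$ to $b$. Its mirror goes from $\bar b$ to $\bar a'$. ∎

Both algorithms use this property in the following abstract form.

**Definition 3 (Drawing).** Let $\Gamma$ be a graph on a set $F$. A *drawing* of $\Gamma$ in $G$ assigns an agent $v(e)$ to each $e\in F$. To each edge $ef$ it assigns a connected vertex set of $G$ containing $v(e)$ and $v(f)$. The *pieces* of the drawing are these sets, with *ends* $e$ and $f$, and the sets $\{v(e)\}$, with end $e$. A reflexive and symmetric relation $\approx$ on $F$ *covers* the drawing if, whenever two pieces intersect, an end of one is related to an end of the other.

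For $0<\delta<1$ put
$$\gamma(\delta)=\frac{c_0\,\delta^2}{t^4\ln^6N},$$
where $c_0\in(0,1)$ is a sufficiently small absolute constant.

**Theorem 2.** *Let $G$ have at most $N$ vertices and no odd $K_t$ minor. Let $\Gamma$ be a graph on $F$, with $1\le|F|\le N$, that has a drawing in $G$ covered by $\approx$. Let $\nu$ be a positive measure on $F$ with $\nu(F)\le1$ and*
$$\nu(\{e:e\approx f\})\le\gamma(\delta)\qquad\text{for all }f\in F.$$
*In time $N^{O(t)}$ one can find one of the following.*

*(a) A set $Z\subseteq F$ with $\nu(Z)\le\delta$ such that each component of $\Gamma-Z$ has at most $\frac{31}{32}|F|$ vertices.*

*(b) Disjoint sets $X,U\subseteq V$, with $|X|<8t$ and $G[U]$ bipartite, such that each component of $G-X-U$ has at most one neighbour in $U$ and contains $v(e)$ for at most $\frac34|F|$ elements $e\in F$.*

The proof uses standard ball growing [22], which we include in the Appendix. Put $\Delta=\lceil4\ln(2N)/\delta\rceil$. For $\lambda:F\to\mathbb R_{\ge0}$, let $\operatorname{dist}_\lambda(e,f)$ be the least total $\lambda$-value of the vertices on an $e$–$f$ path in $\Gamma$, ends included.

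**Lemma 7.** *Given $\lambda$, one can find in polynomial time a set $Z$ with $\nu(Z)\le\delta$ such that $\operatorname{dist}_\lambda(e,f)\le\Delta\sum_z\nu(z)\lambda(z)$ whenever $e$ and $f$ lie in one component of $\Gamma-Z$.*

*Proof of Theorem 2.* A *routing* assigns to each pair $(e,f)\in F^2$ a random outcome, which is either an $e$–$f$ path in $\Gamma$ or a failure. We ask for a routing such that, for a uniformly random pair,
$$\Pr[\text{failure}]\le\tfrac18,\qquad \Pr[z\text{ is on the path}]\le\Delta\nu(z)\quad(z\in F).\tag{1}$$
This is a multicommodity flow problem of polynomial size.

Suppose first that it is infeasible. Linear programming duality gives $\lambda_0\ge0$ and $\lambda\ge0$ with
$$\mathbb E_{e,f}\min\{\lambda_0,\operatorname{dist}_\lambda(e,f)\}>\frac{\lambda_0}{8}+\Delta\sum_z\nu(z)\lambda(z).$$
Take $Z$ from Lemma 7. If a component of $\Gamma-Z$ had more than $\frac{31}{32}|F|$ vertices, the left side would be at most $\lambda_0/16+\Delta\sum_z\nu(z)\lambda(z)$. Hence $Z$ satisfies (a).

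Now suppose that (1) is feasible. We show that (b) holds with $U$ a block of $G-X$. Such a pair can then be found by trying all $X$.

*Connecting a large set.* Let $T$ be the set of $e$ for which the pair $(e,f)$, with $f$ uniform, fails with probability at most $1/4$. Markov's inequality gives $|T|\ge|F|/2$. For $e,e'\in T$, choose $f$ uniformly, route $(e,f)$ and $(e',f)$, and condition on the event that neither fails. This event has probability at least $1/2$. The union $P(e,e')$ of the two paths is a random connected subgraph containing $e$ and $e'$. For independent uniform $e,e'\in T$, (1) gives
$$\Pr[z\in P(e,e')]\le8\Delta\nu(z).$$
For two independent copies of this experiment, the probability that a vertex of the first is related to a vertex of the second is therefore at most
$$64\Delta^2\sum_{z\approx z'}\nu(z)\nu(z')\le64\Delta^2\gamma(\delta).$$

*Sampling.* Let $s=\max\{s_0,\lceil64t\ln(N+1)\rceil+16\}=O(t\log N)$. Choose independent uniform samples $h_i$ and $h_{ij}$ from $T$, for $1\le i,j\le s$ and $i\ne j$. With fresh randomness, generate $P(h_i,h_{ij})$ for $i\ne j$ and $P(h_{ij},h_{ji})$ for $i<j$. Two of these subgraphs are independent if they share no sample index. There are at most $2s^4$ such pairs. For small enough $c_0$, with probability at least $3/4$ none of these pairs has related vertices.

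Call a set of agents *large* if it contains $v(e)$ for more than $\frac34|F|$ elements $e$. It then does so for at least half of $T$. By Hoeffding's inequality and $s\ge32t$, a fixed large set contains $v(h_i)$ for at most $8t$ indices $i$ with probability at most $e^{-s/8}$. There are at most $(N+1)^{8t}$ sets $Y\subseteq V$ with $|Y|\le8t$, and each $G-Y$ has at most one large component. So, with probability at least $1-e^{-2}$, every such component contains $v(h_i)$ for more than $8t$ indices. Fix an outcome in which both events occur.

*Building a clique model.* The *image* of a connected subgraph of $\Gamma$ is the union of its pieces, and it is connected in $G$. Since $\approx$ covers the drawing, sampled subgraphs with no common index have disjoint images.

Let $B_i$ be the union over $j$ of the images of $P(h_i,h_{ij})$. These sets are connected and pairwise disjoint, and $v(h_i)\in B_i$. The image of $P(h_{ij},h_{ji})$ meets $B_i$ and $B_j$. It avoids all other sets $B_k$ and all other images of its kind. In each such image choose a shortest $B_i$–$B_j$ path, and add its interior to $B_i$. We obtain a $K_s$ model.

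*Locating the block.* Apply Theorem 1 to $B_1,\dots,B_{s_0}$ to get $X$ and a bipartite block $U$ of $G-X$. Let $C$ be a component of $G-X-U$. Since $U$ is a block, $C$ has at most one neighbour in $U$. Let $Y$ consist of $X$ and this neighbour, if there is one. Then $|Y|\le8t$, and $C$ is a component of $G-Y$.

Some $B_i$ with $i\le s_0$ avoids $Y$. It meets $U$, so it lies in a component of $G-Y$ other than $C$. Every other $B_j$ avoiding $Y$ is adjacent to $B_i$ and lies in that same component. Thus $C$ contains $v(h_j)$ for at most $8t$ indices $j$, and $C$ is not large. This proves (b). ∎

## 4 Rounding the relaxation

The goal of this section is the following theorem.

**Theorem 3.** *There is $r=O(t^4\varepsilon^{-11}\log^{19}N)$ with the following property. Given a threshold system on a graph with no odd $K_t$ minor, weights $w\ge0$, and a pseudo-distribution of level $r$, one can find in time $N^{O(r)}$ a solution of weight at most $(1+\varepsilon)\,w\cdot x$.*

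We use the parameters
$$k_0=\lceil64\ln N\rceil+1,\qquad\theta=\frac{\varepsilon}{120k_0},\qquad\eta=\frac{\theta^2}{4},\qquad\delta=\theta\eta,$$
$$\gamma=\gamma(\delta),\qquad\beta=\frac{\theta}{6\ln(2N)},\qquad\xi=\frac{\gamma\beta\theta^4}{25},\qquad R=\lceil6/\xi\rceil.$$
Note that $\theta<1/1000$.

For an option $e=(v,i)$ with $|D_v|\ge2$, let $L(e)$ consist of those sets among $\{j<i\}$, $\{j\le i\}$, $\{j\ge i\}$, $\{j>i\}$ that are literals of $v$. It is nonempty and closed under negation, and its truth values determine whether $e$ is used. Put
$$d(e,f)=\min\{d(a,b):a\in L(e),\ b\in L(f)\}.$$
Taking mirrors shows that $d(e,f)=d(f,e)$.

### 4.1 Removing correlation

Options at small distance are correlated, provided that their literals are not almost surely true or false. The next lemma removes such literals and also removes most of the correlation.

**Lemma 8.** *Let $y$ have level at least $R+3$ and weight $W>0$, and let $F$ be the set of options of positive weight. One can compute a restricted system $\Sigma'=\Sigma^A$ and a pseudo-distribution $y'$ for it, losing at most $R$ levels, with the following properties. Let $F'$ consist of the options of $F$ that remain in $\Sigma'$ and whose agent still has at least two options. There is a computable positive measure $\nu$ on $F'$, with $\nu(F')\le1$, such that:*

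*(i) $w\cdot x'\le(1+29\theta)W$.*

*(ii) Every $Z\subseteq F'$ satisfies $|Z|\le3\nu(Z)|F|$,*
$$\sum_{e\in Z}w_ex'_e\le(3\nu(Z)+24\theta)W,\qquad\text{and}\qquad\sum_{e\in Z\text{ interior in }\Sigma'}w_ex'_e\le3\nu(Z)W.$$

*(iii) With distances taken in $(\Sigma',y')$, every $f\in F'$ satisfies $\nu(\{e\in F':d(e,f)\le2\eta\})\le\gamma$.*

*Proof.* We modify $y$ repeatedly, keeping $\Sigma$, $F$ and the number $W$ fixed. For $e=(v,i)\in F$ define
$$m_e=\frac{w_ex_e}{W}+\frac1{|F|},\qquad q_e^-=\Pr[\sigma(v)<i],\qquad q_e^+=\Pr[\sigma(v)\le i],$$
$$\psi_e=m_e^{1-3\beta}(1+q_e^-)^\beta(1+q_e^+)^\beta.$$
Put $m=\sum_em_e=1+w\cdot x/W$ and $\Psi=\sum_e\psi_e$.

Since $m_e\ge1/N$ and $(2N)^{3\beta}\le1+\theta$, we always have $\psi_e\le(1+\theta)m_e$. Initially, therefore, $\Psi\le2(1+\theta)$. Whenever this bound on $\Psi$ holds, we have $m_e\le9\le2N$, and hence
$$\psi_e\ge\frac{m_e}{1+\theta},\qquad m\le2(1+\theta)^2\le2+5\theta\le3.\tag{2}$$

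For $0<\tau\le1/2$, the set $A_\tau=\{a:p(a)>1-\tau\}$ is an autarky by Lemma 4. There are $O(N)$ distinct such sets. A *move* either conditions on one option or clamps by some $A_\tau$. We make moves that lower $\Psi$ by at least $\xi/2$, and stop only when no move lowers it by $\xi$. The gap allows $\Psi$ to be evaluated approximately. At most $R$ moves are made.

From now on $y$ is the final pseudo-distribution. Put $\nu(e)=m_e/3$. By (2), the weight $W_1$ of $y$ is at most $(1+5\theta)W$.

*Choosing a cheap clamp.* Let $W_\tau$ and $m_\tau$ be the values of $w\cdot x$ and $m$ after clamping by $A_\tau$. The stopping rule gives $(1+\theta)m_\tau\ge m/(1+\theta)-\xi$. Since $m\le3$ and $\xi\le\theta$, this yields $m_\tau\ge m-7\theta$, that is,
$$W_\tau\ge W_1-7\theta W.\tag{3}$$

Define
$$g(\omega)=\sum_v\big(w(v,Q_v(\omega))+w(v,Q_v(1-\omega))\big),\qquad J(\tau)=\int_0^\tau g(\omega)\,d\omega.$$
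Then $J(1/2)=W_1$. For all but finitely many $\tau$, the intervals of $A_\tau$ are $I_v=[Q_v(\tau),Q_v(1-\tau)]$. Clamping moves the two tails of probability $\tau$ to the ends of this interval, so
$$W_\tau=W_1-J(\tau)+\tau g(\tau).$$
By (3), $(J(\tau)/\tau)'\ge-7\theta W/\tau^2$ at all but finitely many points. Integrating from $2\theta$ to $1/2$ gives
$$J(2\theta)\le4\theta W_1+7\theta W\le12\theta W.$$
Hence some non-exceptional $\tau\in(\theta,2\theta)$ has $g(\tau)\le12W$.

Let $A=A_\tau$, and obtain $y'$ by clamping $y$ by $A$. Interior options of $\Sigma'$ have $x'_e=x_e$, and
$$\sum_ew_e\max\{0,x'_e-x_e\}\le\tau g(\tau)\le24\theta W.$$
Together with the definition of $\nu$, this proves (i) and (ii).

*Bounding the measure of nearby options.* Fix $f\in F'$, with agent $v$. Condition $y$ on a random value of $v$, drawn from its marginal, and mark the resulting quantities with a tilde.

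Let $e\in F$. Let $q$ be either one of $q_e^-,q_e^+$, and let $q^*$ be the other. The ratios
$$r_0=\frac{\tilde m_e}{m_e},\qquad r_1=\frac{1+\tilde q}{1+q},\qquad r_2=\frac{1+\tilde q^*}{1+q^*}$$
all have mean 1. The weighted arithmetic–geometric mean inequality gives
$$\frac{\tilde\psi_e}{\psi_e}\le(1-3\beta)r_0+2\beta\sqrt{r_1}+\beta r_2.$$
We have $2\sqrt{r_1}=1+r_1-(\sqrt{r_1}-1)^2$. Also $|\sqrt{r_1}-1|\ge|\tilde q-q|/5$, because $r_1\le2$ and $1+q\le2$. Consequently
$$\mathbb E\tilde\psi_e\le\psi_e\Big(1-\frac{\beta}{25}\operatorname{Var}\tilde q\Big).\tag{4}$$

Suppose now that $e\in F'$ and $d(a,b)\le2\eta$, where $a\in L(e)$ and $b\in L(f)$ are literals of $\Sigma'$. They come from literals of $\Sigma$ that are unaffected by the clamp. Their joint law is thus the same under $y$ and $y'$, and their probabilities lie in $[\theta,1-\theta]$. Lemma 4 gives
$$\operatorname{Cov}(a,b)=p(a)p(\bar b)-\Pr[a\wedge\bar b]\ge\theta^2-2\eta=\theta^2/2.$$
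The literal $b$ is determined by $\sigma(v)$, so $\operatorname{Cov}(a,b)=\operatorname{Cov}(\tilde p(a),b)$. Since $\operatorname{Var}b\le1/4$, the Cauchy–Schwarz inequality gives $\operatorname{Var}\tilde p(a)\ge\theta^4$. One of $q_e^-,q_e^+$ is the probability of $a$ or of $\bar a$, so (4) applies with $\operatorname{Var}\tilde q\ge\theta^4$.

Sum (4) over $F$, and use the stopping rule and $\psi_e\ge\nu(e)$. We obtain
$$\xi\ge\Psi-\mathbb E\tilde\Psi\ge\frac{\beta\theta^4}{25}\,\nu(\{e\in F':d(e,f)\le2\eta\}).$$
This is (iii). ∎

### 4.2 Combining two solutions

A separator of type (a) splits the options that carry weight, but it does not split the constraints. We will therefore solve the whole system twice, with two different weight functions, and combine the solutions.

**Lemma 9.** *Fix a system and a pseudo-distribution. Let $F_1,F_2$ be sets of options of agents that have at least two options, with $d(e,f)>\eta$ for all $e\in F_1$ and $f\in F_2$. Let $Z$ be a set of options and let $\sigma_1,\sigma_2$ be solutions. One can find in polynomial time a solution $\sigma$ with $\sigma\cap F_j=\sigma_j\cap F_j$ for $j=1,2$ and*
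$$w(\sigma\cap Z)\le w(\sigma_1\cap Z)+w(\sigma_2\cap Z)+\frac1\eta\sum_{e\in Z\text{ interior}}w_ex_e.$$

*Proof.* Let $S=\bigcup_{e\in F_1}L(e)$. For $\rho$ uniform in $[0,\eta]$ put
$$A=\{a:\ a\text{ is true under }\sigma_1\text{ and }d(S,a)\le\rho\}.$$
Implication arcs have length 0 and preserve truth under $\sigma_1$, so $A$ is an autarky. Let $\sigma$ be $\sigma_2$ clamped by $A$. It is a solution by Lemma 2.

Every literal of $S$ that is true under $\sigma_1$ lies in $A$, so $\sigma$ agrees with $\sigma_1$ on $F_1$. For $f\in F_2$, no literal of $L(f)$ lies in $A$, so $\sigma$ agrees with $\sigma_2$ on $F_2$.

Suppose $e=(v,i)$ is used by $\sigma$ but by neither $\sigma_1$ nor $\sigma_2$. Since $\sigma_1(v)\in I_v$, the value $i$ lies strictly between $\sigma_2(v)$ and $\sigma_1(v)$. In particular $e$ is interior. By symmetry assume $\sigma_2(v)<i<\sigma_1(v)$. The literal $a=\{j\ge i\}$ became true in the clamp, so $a\in A$. The literal $b=\{j>i\}$ is true under $\sigma_1$ but is not in $A$. Hence
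$$d(S,a)\le\rho<d(S,b)\le d(S,a)+x_e,$$
an event of probability at most $x_e/\eta$. The stated bound therefore holds in expectation. It suffices to try the $O(N)$ possible sets $A$. ∎

### 4.3 Proof of Theorem 3

Let $F$ be the set of options of positive weight, let $W=w\cdot x$, and put $\alpha=1+60\theta$. We prove the following by induction on $k$.

*Claim. If $|F|<(64/63)^k$ and $y$ has level at least $3+k(R+8t)$, then we can find a solution of weight at most $\alpha^kW$.*

If $W=0$, add clauses forbidding all options of $F$. These options have probability 0, so $y$ is still a pseudo-distribution. Lemmas 3 and 4 give a solution of weight 0. This covers $k=0$.

Otherwise apply Lemma 8 and work in $(\Sigma',y')$. The options of positive weight outside $F'$ belong to agents with a single option. They contribute the same amount $W_0$ to $w\cdot x'$ and to every solution. If $F'=\emptyset$, any solution will do.

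Let $\Gamma$ join distinct $e,f\in F'$ when $d(e,f)\le\eta$, and let $e\approx f$ mean $d(e,f)\le2\eta$. Draw each option at its agent. Draw each edge as the set of agents on a path that witnesses its distance, which is a connected set in $G$. Regard the piece $\{v(e)\}$ as a path consisting of one literal of $L(e)$. Lemma 6 then shows that $\approx$ covers the drawing. By Lemma 8(iii), Theorem 2 applies.

*Outcome (a).* Group the components of $\Gamma-Z$ into two sets $F_1,F_2$, each of size at most $\frac{31}{32}|F'|$. To do so, add components to $F_1$ in decreasing order of size until $|F_1|\ge|F'|/32$ or none remain. By Lemma 8(ii), $|Z|\le3\delta|F|\le|F|/64$. Hence $|F_j\cup Z|\le\frac{63}{64}|F|$.

Let $w_j$ equal $w$ on $F_j\cup Z$ and 0 elsewhere. Induction gives solutions $\sigma_j$ of $\Sigma'$ with $w_j(\sigma_j)\le\alpha^{k-1}w_j\cdot x'$. Combine them by Lemma 9. Using Lemma 8(i) and (ii), we obtain
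$$
\begin{aligned}
w(\sigma)&\le W_0+w_1(\sigma_1)+w_2(\sigma_2)+3\delta W/\eta\\
&\le\alpha^{k-1}\Big(w\cdot x'+\sum_{e\in Z}w_ex'_e\Big)+3\theta W\\
&\le\alpha^{k-1}(1+29\theta+25\theta+3\theta)W\ \le\ \alpha^kW.
\end{aligned}
$$

*Outcome (b).* Sample values for $X$ from $y'$ and condition on them. Then sample values for $U$ by Lemma 5. All clauses within $X\cup U$ hold, because every value chosen in $U$ has positive probability given the values of $X$.

For a component $C$ of $G-X-U$, condition also on the value of its neighbour in $U$, if it has one. This gives a pseudo-distribution $y^C$ for the induced system on $C$, at the cost of at most $8t$ levels in total. The values on which $y^C$ is conditioned have their joint law under $y'$. So the weight chosen on $X\cup U$, plus the weights of all the $y^C$, has expectation $w\cdot x'$. Among the at most $N^{8t}$ outcomes, choose one where this sum is at most $w\cdot x'$.

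Each component contains at most $\frac34|F|$ options of $F'$. Solve it by induction, with the weights restricted to $F'$. The union of these solutions and the values on $X\cup U$ is a solution of weight at most $\alpha^{k-1}w\cdot x'\le\alpha^kW$. This proves the claim.

Take $k=k_0$. Then $(64/63)^{k_0}>N$ and $\alpha^{k_0}\le e^{\varepsilon/2}\le1+\varepsilon$. The required level is
$$r=3+k_0(R+8t)=O(t^4\varepsilon^{-11}\log^{19}N).$$
The recursion has depth $k_0$ and at most $N$ children per call. Every probability that occurs is a ratio of sums of entries of the initial pseudo-distribution. The total time is therefore $N^{O(r)}$. ∎

The minimization part of Result 1 follows by minimizing over the level-$r$ relaxation of $\Sigma(G)$ and applying Theorem 3.

*Proof of Result 2.* Let $Q$ be the image of the level-$r$ relaxation of $\Sigma(G)$ under the map $x_{uv}=\Pr[\sigma(u)=v]$, with $x_{uv}=0$ for edges in no stable matching. The clauses (6) of the Appendix make this definition symmetric in $u$ and $v$. Every stable matching gives a pseudo-distribution, so $SM(G,\prec)\subseteq Q$.

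Let $K$ witness that the instance is $t$-reducible. By Lemma 1, every pseudo-distribution for $\Sigma(G)$ is one for $\Sigma(K)$. So for each vertex $x$ of $Q$ and each rational $w\ge0$, Theorem 3 gives a stable matching of weight at most $(1+\varepsilon)w\cdot x$. The polyhedron $SM(G,\prec)+\mathbb R^E_{\ge0}$ is defined by inequalities with nonnegative rational coefficients, so it contains $(1+\varepsilon)x$. By convexity it contains $(1+\varepsilon)Q$, which is the assertion. ∎

## 5 Approximation algorithm for the maximum

For the maximum we apply Theorem 2 to the graph of conflicts between options.

**Theorem 4.** *Given a solvable threshold system on a graph with no odd $K_t$ minor and weights $w\ge0$, one can find a solution of weight at least $1-\varepsilon$ times the maximum in time $N^{O(t^4\varepsilon^{-2}\log^{10}N)}$.*

*Proof.* In this section put $k_1=\lceil32\ln N\rceil+1$, $\delta=\varepsilon/(4k_1)$ and $\gamma=\gamma(\delta)$. Call an option *feasible* if some solution uses it. Let $F$ be the set of feasible options of positive weight. We show by induction that if $|F|<(32/31)^k$, we can find a solution of weight at least $(1-4\delta)^k\,\mathrm{OPT}$. If $F=\emptyset$, any solution will do.

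*The conflict graph.* Let $\Gamma$ join two options of $F$ if no solution uses both, and write $\Gamma(e)$ for the set of neighbours of $e$. Apply Lemma 3 to the literals containing given options. It shows that pairwise non-conflicting feasible options lie in a common solution. It also shows that every edge $ef$ has an implication path from a literal containing $e$ to the negation of a literal containing $f$. Draw the edge as the set of agents on this path, and draw each option at its agent.

Let $e\approx f$ mean that $e=f$ or $ef\in E(\Gamma)$. This relation covers the drawing:

- If two edge pieces meet, Lemma 6 gives a conflict between an end of one and an end of the other.
- Suppose the agent of $e$ has a literal $c$ on the path of an edge $ff'$. If $e$ lies in $c$, the rest of the path shows that $e$ conflicts with $f'$. Otherwise the mirror path shows that $e$ conflicts with $f$.
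- Two options of one agent are equal or in conflict.

*The search tree.* Each node of the tree holds a probability measure $\nu$ on $F$, which is uniform at the root. At a node define
$$F^*=\{e:\nu(e)>\gamma/2\},\qquad F'=\{e:0<\nu(e)\le\gamma/2,\ \nu(\Gamma(e))\le\gamma/2\}.$$
Theorem 2 applies to $\Gamma[F']$. If $F'=\emptyset$, we use outcome (a) with $Z=\emptyset$. The node has the following children, with measures rescaled to total mass 1.

1. For each $e$ with $\nu(e)>0$ and $\nu(\Gamma(e))>\gamma/2$, set $\nu$ to zero on $\Gamma(e)$.
2. In outcome (a), double $\nu$ on $Z$.

We explore the tree to depth $\lceil2\ln N/\gamma\rceil$.

Fix an optimal solution $\sigma^*$. Put $S=\sigma^*\cap F$ and $\pi(e)=w_e/\mathrm{OPT}$ for $e\in S$. Call a node *good* if $S\subseteq F^*\cup F'$ and, in outcome (a), also $\pi(S\cap Z)<4\delta$.

We claim that the tree has a good node. Consider $\Phi=\sum_{e\in S}\pi(e)\ln\nu(e)$. It is at least $-\ln N$ at the root, and it is never positive. Take a node that is not good and at which $\nu$ is positive on $S$. If some $e\in S$ lies outside $F^*\cup F'$, then it defines a child of the first kind. Since $\Gamma(e)$ avoids $S$, passing to this child raises $\Phi$ by at least $\gamma/2$. Otherwise $\pi(S\cap Z)\ge4\delta$, and the child of the second kind raises $\Phi$ by at least
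$$4\delta\ln2-\ln(1+\delta)\ge\gamma/2.$$
In both cases $\nu$ stays positive on $S$. At most $2\ln N/\gamma$ such steps are possible, which proves the claim.

*Producing solutions.* At every node, try all assignments to the fewer than $2/\gamma$ agents that own an option of $F^*$. In outcome (b), include the agents of $X$ as well. Add clauses fixing these values, call the resulting system $\Sigma_0$, and skip it if it has no solution. We build one candidate from each $\Sigma_0$ and return the heaviest. For the analysis, consider a good node and the assignment that agrees with $\sigma^*$.

In outcome (a), for each component $F_j$ of $\Gamma[F']-Z$, solve $\Sigma_0$ recursively with the weights restricted to $F_j$. Keep the options of $F_j$ that the returned solution uses. These options, over all $j$, together with the fixed options, are feasible and pairwise non-conflicting. They therefore lie in a common solution of the original system. Its weight is at least
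$$w(S\cap F^*)+(1-4\delta)^{k-1}w\big((S\cap F')\setminus Z\big)\ge(1-4\delta)^k\,\mathrm{OPT}.$$

In outcome (b), forbid the options of $U$ that are not feasible in $\Sigma_0$. Let $C$ be a component of $G-X-U$ with a neighbour $u\in U$. For each remaining option $(u,i)$, the system that $\Sigma_0$ induces on $C$ is solvable. Solve it recursively with the weights restricted to $F'$, and add the weight obtained to that of $(u,i)$. A component with no neighbour in $U$ is solved once.

Now maximize exactly on $U$ by Lemma 5, and attach the corresponding solutions of the components. The result is a solution of $\Sigma_0$, so it uses $S\cap F^*$. The restriction of $\sigma^*$ to $U$ is one of the available choices, and $S\subseteq F^*\cup F'$. Hence the result has weight at least $(1-4\delta)^{k-1}\mathrm{OPT}$.

Every recursive call has at most $\frac{31}{32}|F|$ options of positive weight, so the induction applies. For $k=k_1$ the ratio is at least $1-\varepsilon$. Each call makes $N^{O(t+\log N/\gamma)}$ recursive calls, and the depth is $k_1$. This gives the stated running time. ∎

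With Lemma 1, this completes the proof of Result 1.

*Proof of Result 3.* If $\mathcal G$ omits a graph on at most $t$ vertices, then no member of $\mathcal G$ has an odd $K_t$ minor, and Result 1 applies.

For the converse we use a standard reduction from vertex cover, in the manner of [13]. Given a graph $G_0$, replace each vertex $z$ by a cycle $z_0z_1z_2z_3$, in which $z_i$ ranks $z_{i+1}$ first and $z_{i-1}$ last, with indices modulo 4. For every edge $zz'$ of $G_0$, add the edge $z_0z'_0$.

In a stable matching every agent is matched, since it is some agent's first choice. No edge $z_0z_0'$ is used, since one of $z_1,z_3$ would then be unmatched. So each cycle uses one of its two perfect matchings. Such a choice is stable exactly when the vertices $z$ whose edge $z_0z_1$ is used form a vertex cover of $G_0$.

Unit weights on the edges $z_0z_1$ therefore encode minimum vertex cover, and unit weights on the edges $z_0z_3$ encode maximum independent set. For some fixed $\varepsilon>0$, both are NP-hard to approximate within $1\pm\varepsilon$ [3]. ∎

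This construction preserves planarity. Since planar vertex cover is NP-hard [16], exact wSMP is NP-hard on the classes of Result 1 for every $t\ge5$.

## Appendix

**Proof of Lemma 1.** The set $E_M$ of edges that occur in a stable matching can be computed in polynomial time [12]. We use two facts from [1]. First, all stable matchings cover the same agents. Second, if $uv\in E_M$ and a stable matching $M$ omits $uv$, then exactly one of $u,v$ prefers its partner in $M$ to the other. The second fact is the tightness of the stability inequality of $uv$ at the midpoint of $M$ and a stable matching containing $uv$.

Discard the agents that are never matched. No two of them are adjacent, and any neighbour of such an agent prefers all its stable partners to it. Their edges therefore impose no constraint. For each remaining agent $v$, let $D_v$ be its stable partners, ordered by $\prec_v$. For the remaining edges impose
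$$\sigma(u)\prec_uv\quad\text{or}\quad\sigma(v)\prec_vu\qquad(uv\notin E_M),\tag{5}$$
$$\sigma(u)\prec_uv\iff u\prec_v\sigma(v)\qquad(uv\in E_M,\text{ in both orders}).\tag{6}$$
Condition (5) is a clause with two prefixes. Condition (6) consists of one clause with two prefixes and one with two suffixes. We drop any clause that contains a full domain, and we drop empty sets from clauses.

Stable matchings satisfy (5) by definition and (6) by the second fact. Conversely, (6) gives $\sigma(u)=v$ if and only if $\sigma(v)=u$, so a solution is a matching. By (5) and (6), no edge blocks it. The domains and the clauses (6) depend only on the preferences and on $E_M$, which proves the last assertion. ∎

**Proof of Lemma 2.** If two literals $a,b\in A$ of one agent were disjoint, then $a\subseteq\bar b$ would give $\bar b\in A$. So the literals of $v$ in $A$ are pairwise intersecting intervals, and $I_v$ is a nonempty interval. Clamping makes them true by definition.

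Suppose $\bar a$ misses $I_v$. By the Helly property of intervals, it misses some literal $b\in A$ of $v$. Then $b\subseteq a$, so $a\in A$. Hence, if $a,\bar a\notin A$, both meet $I_v$, and moving to the nearest point of $I_v$ does not cross the boundary between them.

Finally, suppose a true literal $a$ of a clause $a\vee b$ becomes false. Then $\bar a\in A$, so $b\in A$, and $b$ is true after clamping. ∎

**Proof of Lemma 3.** Assignments correspond to the truth assignments on the literals that respect negation and containment. The first statement is therefore the usual criterion for 2-SAT [4].

In the second statement, the condition is clearly necessary. Suppose it holds, and let $A$ be the set of literals reachable from $S$. If $a,b\in S$ reached $c$ and $\bar c$ respectively, the mirror of the second path would extend the first to a walk from $a$ to $\bar b$. Thus $A$ is an autarky. Clamp any solution by $A$. ∎

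**Proof of Lemma 4.** For every arc $a\to b$, the probability of $a\wedge\bar b$ equals the length of the arc. Any three literals have a joint distribution, so
$$\Pr[a\wedge\bar c]\le\Pr[a\wedge\bar b]+\Pr[b\wedge\bar c].$$
Induction along a path proves the bound. In particular, $d(a,b)=0$ implies $p(a)\le p(b)$. An implication path from $a$ to $\bar a$ forces $p(a)=0$. This cannot hold for both $a$ and $\bar a$, so Lemma 3 gives a solution. ∎

**Proof of Lemma 5.** Choose $\omega$ uniformly in $(0,1)$, ignoring the finitely many breakpoints of the quantile functions. Give each agent $v$ on one side the value $Q_v(\omega)$, and each agent on the other side the value $Q_v(1-\omega)$. The marginals are correct, and there are at most $N$ outcomes. Clauses of a single agent hold, because only options of positive probability occur.

Let $a\vee b$ join the first side to the second. Then $p(a)+p(b)\ge1$. If both literals are prefixes, the clause holds when $\omega<p(a)$ or $\omega>1-p(b)$. If both are suffixes, it holds when $\omega>1-p(a)$ or $\omega<p(b)$. So it always holds. For exact optimization, round an optimal pseudo-distribution of level 2 and take the best outcome. ∎

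**Proof of Lemma 7.** If $\lambda=0$, take $Z=\emptyset$. Otherwise scale so that $\sum_z\nu(z)\lambda(z)=1$. We repeat the following step until no vertex remains.

Choose a remaining vertex $o$, and let $\ell(z)$ be the distance from $o$ to $z$ in the remaining graph. For $\rho\ge0$ put
$$B_\rho=\{z:\ell(z)\le\rho\},\qquad Z_\rho=\{z:\ell(z)-\lambda(z)\le\rho<\ell(z)\},$$
$$\operatorname{vol}(\rho)=\frac1N+\int_0^\rho\nu(Z_\omega)\,d\omega\ \le\ \frac1N+\sum_{z\in B_\rho\cup Z_\rho}\nu(z)\lambda(z)\ \le\ 2.$$
Some $\rho\le\Delta/2$ satisfies $\nu(Z_\rho)\le\frac\delta2\operatorname{vol}(\rho)$. Otherwise $\operatorname{vol}(\Delta/2)>e^{\delta\Delta/4}/N\ge2$. Such a radius can be found in polynomial time, since $\operatorname{vol}$ is piecewise linear with $O(N)$ pieces. Add $Z_\rho$ to $Z$ and delete $B_\rho\cup Z_\rho$. The deleted set contains $o$ and all remaining neighbours of $B_\rho$.

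Every component of $\Gamma-Z$ lies in one of the sets $B_\rho$, so its vertices are within distance $\Delta$ of each other. There are at most $N$ steps, and the deleted sets are disjoint. Hence $\nu(Z)\le\frac\delta2(1+1)=\delta$. ∎
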